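# The Price of a Small Linesearch Margin in Composite Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linesearch accepts a step that passes a test with some margin $c>0$, and small margins are attractive because they admit longer steps. The guaranteed decrease is proportional to $c$ in every dimension. We show that the distance travelled by the iterates instead grows like a power of $1/c$ set by the dimension. For convex composite problems in $\mathbb R^n$, the worst-case path length under the Armijo test is $c^{-(n+1)/2}$ times the diameter of the initial sublevel set, up to logarithmic factors and constants depending on $n$. Ordinary backtracking on a smooth function attains this exponent. For the look-ahead test of Rahimi Baghbadorani, Grammatico and Mohajerin Esfahani, the exponent lies between $n/2$ and $(n+1)/2$ when $n\ge2$. In the plane it equals $1$, so looking ahead strictly improves on Armijo. At zero margin, the look-ahead iterates can fail to converge.

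## 1. Introduction

Gradient methods are commonly run with a permissive linesearch: a textbook value of the Armijo constant is $10^{-4}$ [13]. This paper determines what such a choice can do to the trajectory.

Consider the minimization of $F=f+h$ over $\mathbb R^n$, with $f$ and $h$ convex and $f$ differentiable, by the iteration
$$
x_{k+1}=\operatorname{prox}_{\lambda_kh}\big(x_k-\lambda_k\nabla f(x_k)\big),\qquad s_k:=x_{k+1}-x_k. \tag{1}
$$
We compare the *path length* $\mathcal L:=\sum_k\|s_k\|$ with the diameter $D$ of $\{F\le F(x_0)\}$. Three stepsize rules are relevant.

**(i) Armijo test [2, 3]:** Given a margin $c\in(0,1)$, the stepsize $\lambda_k>0$ is accepted if
$$
f(x_k+s_k)-f(x_k)-\langle\nabla f(x_k),s_k\rangle\le\frac{1-c}{\lambda_k}\|s_k\|^2. \tag{A}
$$
For $h=0$ this is the usual condition $f(x_{k+1})\le f(x_k)-c\lambda_k\|\nabla f(x_k)\|^2$.

**(ii) Look-ahead test [14]:** Both function evaluations are moved one step forward:
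$$
f(x_k+2s_k)-f(x_k+s_k)-\langle\nabla f(x_k),s_k\rangle\le\frac{1-c}{\lambda_k}\|s_k\|^2. \tag{LA}
$$
The main results of [14] take $c=1/2$. Remark 2.6 there allows any $\rho=2(1-c)$ in $(0,2)$ and weighs a larger guaranteed stepsize against a smaller guaranteed decrease.

**(iii) Exact linesearch:** This rule enforces no margin. Bolte and Pauwels [5] show that its iterates need not converge on a smooth coercive convex function in the plane.

The closest earlier bounds on $\mathcal L$ concern $c\ge1/2$. Böhm and Daniilidis [4] show that the iterates are then *self-contracted*, meaning that no step increases the distance to a later iterate. Gupta, Balakrishnan and Ramdas [10] prove this for gradient descent with stepsize at most $1/L$ on $L$-smooth convex functions. The bound $\mathcal L\le C_nD$ then follows from [7, 12]. A relaxation of self-contractedness is shown to give finite length in [8], for a relaxation parameter below $1/n$. For small Armijo constants and bounded stepsizes, quasi-Fejér arguments give convergence [6], but no length bound.

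The parameter range in [14] suggests three questions. How fast can $\mathcal L/D$ grow as $\rho\uparrow2$? Does looking ahead slow this growth? Can the endpoint $\rho=2$ be admitted?

**Contributions.** Table 1 gives our answers, with $\Lambda:=1+\log(1/c)$. The exponent is exact for (A) in every dimension and for (LA) in the plane. For (LA) with $n\ge3$, a gap of $1/2$ remains.

*Table 1. Worst-case $\mathcal L/D$ for small $c$, up to factors depending only on $n$.*

| Test | Dimension | Lower bound | Upper bound |
|---|---|---|---|
| (A) | $n\ge1$ | $c^{-(n+1)/2}$ (Theorem 3.2) | $c^{-(n+1)/2}\Lambda^n$ (Theorem 2.3) |
| (LA) | $n=2$ | $c^{-1}$ (Theorem 3.4) | $c^{-1}$ (Theorem 2.4) |
| (LA) | $n\ge3$ | $c^{-n/2}$ (Theorem 3.4) | $c^{-(n+1)/2}\Lambda^n$ (Theorem 2.3) |
| (LA), $c=0$ | $n=2$ | $\infty$ (Corollary 3.5) | none |

Section 2 proves the upper bounds, Section 3 constructs the examples, and Section 4 lists what remains open.

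**Notation.** Norms are Euclidean, $v^{(i)}$ is the $i$th coordinate of $v$, and $P_W$ is the orthogonal projection onto $W$. The closed unit ball of the space under discussion is $\mathbb B$. A *run* of a test is a sequence (1) whose stepsizes all pass that test.

## 2. Upper Bounds on the Path Length

### 2.1 Preliminaries

We require no Lipschitz constant and no bound on the stepsizes.

**Assumption 2.1 (Standing hypotheses).** The function $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, $h$ is proper, closed and convex, $F(x_0)<\infty$, and $D<\infty$.

**Lemma 2.2 (Geometry of an accepted step).** *Let $0<c<1$.*

(i) **Comparison:** *(LA) implies (A).*

(ii) **Margin inequality:** *Along a run of (A), the values $F(x_k)$ are nonincreasing and*
$$
\langle s_k,x_l-x_k\rangle\ge c\|s_k\|^2\qquad\text{for all }l>k. \tag{2}
$$

(iii) **Second half-space:** *Along a run of (LA), if $s_k\ne0$, there is a unit vector $w$ with $\langle w,s_k\rangle>0$ and $\langle w,x_l-x_{k+1}\rangle\ge0$ for all $l>k$.*

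The general upper bound uses only (2), which says that later iterates never undo the first fraction $c$ of a step. Part (iii) is the extra information supplied by looking ahead.

*Proof.* Part (i) follows from the convexity inequalities
$$
f(x_{k+1})-f(x_k)\le\langle\nabla f(x_{k+1}),s_k\rangle\le f(x_k+2s_k)-f(x_{k+1}). \tag{3}
$$

Part (ii): The update (1) is equivalent to $\xi:=-s_k/\lambda_k-\nabla f(x_k)\in\partial h(x_{k+1})$. By convexity and (A), every $z$ satisfies
$$
\begin{aligned}
F(z)&\ge f(x_k)+\langle\nabla f(x_k),z-x_k\rangle+h(x_{k+1})+\langle\xi,z-x_{k+1}\rangle\\
&\ge F(x_{k+1})+\big(c\|s_k\|^2-\langle s_k,z-x_k\rangle\big)/\lambda_k.
\end{aligned}
$$
Taking $z=x_k$ gives monotonicity. Taking $z=x_l$ then gives (2).

Part (iii): The vector $g=\nabla f(x_{k+1})+\xi$ lies in $\partial F(x_{k+1})$. By (3) and (LA), $\langle g,s_k\rangle\le-c\|s_k\|^2/\lambda_k<0$. Since $F(x_l)\le F(x_{k+1})$, we may take $w=-g/\|g\|$. ∎

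We also use John's theorem [11]: a compact convex set $K\subset\mathbb R^m$ with nonempty interior satisfies $z+\mathcal E\subset K\subset z+m\mathcal E$ for some point $z$ and some ellipsoid $\mathcal E$ centered at the origin.

### 2.2 Composite minimization in any dimension

**Theorem 2.3 (Path length at margin $c$).** *For every $n$ there is a constant $C_n$ such that, for all $0<c<1$, every run of (A) or (LA) satisfies*
$$
\mathcal L\le C_n\,c^{-(n+1)/2}\Lambda^nD.
$$

The proof bounds the motion along the directions in which the future iterates are widely spread, and treats the remaining directions by induction. Induction on the dimension is used for self-contracted curves in [15], and wide and thin directions are separated for convex body chasing in [1]. Step 4 adapts Dudley's device of pushing boundary points outward along their normals [9]. To obtain the exact exponent, we charge motion in previously treated directions at the reduced rate $\sqrt c$.

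*Proof.* Put $\varepsilon=\sqrt c$. Let $x_0,\dots,x_N$ be any sequence satisfying (2), and let $W$ be a subspace of dimension $m$. Define
$$
y_k=P_Wx_k,\qquad v_k=P_Ws_k,\qquad e_k=\|s_k-v_k\|,\qquad \tau_k=\varepsilon\sum_{i<k}e_i .
$$
Splitting the inner product in (2) along $W$ and $W^\perp$ gives
$$
\langle v_k,y_l-y_k\rangle\ge c\|v_k\|^2-\frac{e_k}{\varepsilon}(\tau_l-\tau_k),\qquad l>k. \tag{4}
$$
We prove by induction on $m$ that, for all such sequences and subspaces,
$$
\sum_{k<N}\|v_k\|\le C_m\Lambda^m\varepsilon^{-m-1}\big(\operatorname{diam}\{y_0,\dots,y_N\}+\tau_N\big). \tag{5}
$$
For $W=\mathbb R^n$ we have $\tau_N=0$, so (5) and Lemma 2.2 yield the theorem.

The case $m=0$ is trivial. Let $m\ge1$ and put $\Gamma=\Lambda^{m-1}\max\{1,C_0,\dots,C_{m-1}\}$. Below, $\lesssim$ hides factors that depend only on $m$.

**Step 1: Blocks.** Define
$$
R_k=\max_{k\le i,l\le N}\big\{\|y_i-y_l\|-(\tau_i-\tau_k)-(\tau_l-\tau_k)\big\}\ge0 .
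$$
Then $R_k-2\tau_k$ is nonincreasing, $R_0\le\operatorname{diam}\{y_k\}$, and $R_N=0$.

Starting at $p<N$, let $q+1$ be the first index after $p$ with $\tau_{q+1}\ge\tau_p+R_p$ or $R_{q+1}\le R_p/2$. The first block starts at $p=0$, and the next one starts at $q+1$. Let $\Delta$ be the decrease of $R_k-3\tau_k$ between $p$ and $q+1$. Then
$$
\Delta\ge\max\{\tau_{q+1}-\tau_p,\ R_p-R_{q+1}\}\ge R_p/2,
\qquad
\|v_q\|\le R_p+2(\tau_{q+1}-\tau_p)\le4\Delta .
$$
The numbers $\Delta$ sum to $R_0+3\tau_N$. It therefore suffices to prove, in each block,
$$
\sum_{p\le k<q}\|v_k\|\lesssim\Lambda\Gamma\varepsilon^{-m-1}R_p. \tag{6}
$$

We may assume $q>p$, which forces $R_p>0$. Discard earlier terms, translate and rescale so that $\tau_p=0$, $y_p=0$ and $R_p=1$. Then $\tau_q\le1$, $R_k\ge1/2$ for $p\le k\le q$, and $\|y_l\|\le1+\tau_l$ for all $l\ge p$.

For $p\le k\le q$, set
$$
K_k=\Big\{\sum_{l=k}^N\theta_ly_l:\ \theta_l\ge0,\ \sum_l\theta_l=1,\ \sum_l\theta_l\tau_l\le2\Big\}.
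$$
These compact convex sets decrease with $k$ and satisfy $y_k\in K_k\subset3\mathbb B$.

Since $R_k\ge1/2$, some $l\ge k$ has $\|y_l-y_k\|\ge1/4+\tau_l-\tau_k$. The point of $[y_k,y_l]$ at distance $1/4$ from $y_k$ then lies in $K_k$, so $\operatorname{diam}K_k\ge1/4$. Averaging (4), and using $\tau_q\le1$, also gives
$$
\langle v_k,y-y_k\rangle\ge-\frac{2e_k}{\varepsilon}\quad(p\le k<q,\ y\in K_{k+1}),
\qquad \sum_{p\le k<q}e_k\le\frac1\varepsilon . \tag{7}
$$

**Step 2: Phases of nearly constant shape.** Fix $\delta\in(0,1]$, to be chosen in Step 5, and let $S_k=K_k-K_k+2\delta\mathbb B$. Split $\{p,\dots,q\}$, from left to right, into maximal intervals $\{k_0,\dots,k_1\}$ with $S_{k_0}\subset2S_{k_1}$. Call them *phases*.

If $S_{k_0}\not\subset2S_k$, some linear functional has a maximum on $S_{k_0}$ greater than twice its maximum on $S_k$. Let $w\in S_{k_0}$ attain the former. Since $S_{k_0}$ is symmetric, its subset $\frac34w+\frac14S_{k_0}$ is disjoint from $S_k$. Thus the volume shrinks by a factor at most $1-4^{-m}$ between the starts of consecutive phases. As $2\delta\mathbb B\subset S_k\subset8\mathbb B$, there are $\lesssim\log(4/\delta)$ phases. Each step joining two phases has $\|v_k\|\le6$.

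Fix a phase. From now on, sums run over $k_0\le k<k_1$, and $\ell:=\sum\|v_k\|$. Apply John's theorem to $K_{k_1}+\delta\mathbb B$ to obtain $z$ and $\mathcal E$. Use orthonormal coordinates along the axes of $\mathcal E$, with semi-axes $a_1\ge\dots\ge a_m>0$, and put $A=\operatorname{diag}(a_i)$. Then
$$
\frac1{8m}\le a_1\le4,\qquad y_k-z,\ v_k\in S_{k_0}\subset4m\mathcal E. \tag{8}
$$
Define
$$
\mu=\max_{1\le r\le m}a_r\varepsilon^{-r-1}.
$$
The term $r=1$ shows that $\mu\gtrsim\varepsilon^{-2}$.

**Step 3: Distance to the center.** Every point of $z+\mathcal E$ is within $\delta$ of $K_{k_1}$. Minimizing over this ellipsoid and using (7), we get
$$
\langle v_k,z-y_k\rangle\ge\|Av_k\|-\delta\|v_k\|-2e_k/\varepsilon .
$$
Now sum the identity $2\langle v_k,z-y_k\rangle=\|y_k-z\|^2-\|y_{k+1}-z\|^2+\|v_k\|^2$. This yields
$$
2\sum\|Av_k\|\le49+4\varepsilon^{-2}+2\delta\ell+\sum\|v_k\|^2 .
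$$
Terms with $\|v_k\|^2\le\|Av_k\|$ can be absorbed on the left. Terms with $e_k\ge\varepsilon\|v_k\|$ contribute at most $6\sum e_k/\varepsilon\le6\varepsilon^{-2}$. Call the remaining steps *long*. We have shown
$$
\sum\|Av_k\|\lesssim\mu+\delta\ell+\sum_{k\text{ long}}\|v_k\|^2. \tag{9}
$$

**Step 4: Counting long steps.** We claim that the last sum in (9) is $\lesssim\mu$. Assign each long step to an index $i$ with $|v_k^{(i)}|\ge\|v_k\|/\sqrt m$. Fix $i$, let $J$ be the set of steps assigned to it, and put $\sigma=a_i$. From $\|Av_k\|<\|v_k\|^2$ and (8),
$$
\sigma/\sqrt m\le\|v_k\|\le4m^{3/2}\sigma,\qquad k\in J. \tag{10}
$$
Set
$$
b_r=\min\{1,a_r/\sigma\},\quad H=\operatorname{diag}\big(\max\{a_r,\sigma\}\big),\quad
Y_k=H^{-1}(y_k-z),\quad U_k=\frac{Hv_k}{\|v_k\|^2}.
$$
For $k\in J$, we have $|Y_k^{(r)}|\lesssim b_r$ by (8), and $\|U_k\|\gtrsim1$ by (10). Also $|U_k^{(r)}|\lesssim b_r$. For $a_r\ge\sigma$ this follows from $\|Av_k\|<\|v_k\|^2$, and for $a_r<\sigma$ it follows from (8) and (10). Since $e_k<\varepsilon\|v_k\|$, inequality (4) gives
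$$
\langle U_k,Y_l-Y_k\rangle\ge c-\sqrt m\,(\tau_l-\tau_k)/\sigma,\qquad k<l\text{ in }J. \tag{11}
$$

Associate with $k\in J$ the tube
$$
T_k=\{Y_k-\theta U_k:1\le\theta\le2\}+\varepsilon\mathbb B .
$$
Each tube has volume $\gtrsim\varepsilon^{m-1}$. All tubes lie in one box, centered at the origin, with sides $\lesssim\max\{b_r,\varepsilon\}$. Let $r$ now be the largest index with $b_r\ge\varepsilon$, which exists because $b_i=1$. The box has volume $\lesssim b_r\varepsilon^{m-r}\le(a_r/\sigma)\varepsilon^{m-r}$.

Next we bound the overlap. Let $w\in T_k$, and choose $\theta\in[1,2]$ with $\|Y_k-\theta U_k-w\|\le\varepsilon$. For $l>k$ in $J$,
$$
\begin{aligned}
\|Y_l-w\|^2&\ge2\theta\langle U_k,Y_l-w\rangle-\theta^2\|U_k\|^2\\
&=\|Y_k-w\|^2+2\theta\langle U_k,Y_l-Y_k\rangle-\|Y_k-\theta U_k-w\|^2\\
&\ge\|Y_k-w\|^2+c-4\sqrt m\,(\tau_l-\tau_k)/\sigma ,
\end{aligned}
$$
by (11) and $\varepsilon^2=c$. Sum this over consecutive indices whose tubes contain $w$. The differences of $\tau$ add up to at most $1$, while $\|Y_l-w\|\lesssim1$ and $\sigma\le4$. Hence $w$ belongs to $\lesssim1/(c\sigma)$ tubes. Comparing volumes gives
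$$
|J|\,\varepsilon^{m-1}\lesssim\frac1{\varepsilon^2\sigma}\cdot\frac{a_r}{\sigma}\varepsilon^{m-r},
\qquad\text{so}\qquad |J|\sigma^2\lesssim a_r\varepsilon^{-r-1}\le\mu .
$$
By (10), summing over the $m$ values of $i$ proves the claim.

**Step 5: Removing the wide directions.** Choose $j$ with $\mu=a_j\varepsilon^{-j-1}$. Let $V$ be the span of the first $j$ axes and $\ell_V=\sum\|P_Vv_k\|$. By (9), Step 4 and $\mu\gtrsim1$,
$$
\ell_V\le\frac1{a_j}\sum\|Av_k\|\lesssim\varepsilon^{-j-1}(1+\delta\ell).
$$
Apply the induction hypothesis to $x_{k_0},\dots,x_{k_1}$ and the subspace $W\cap V^\perp$, of dimension $m-j$. The projected diameter is at most $6$, and the final value of the new sequence $\tau$ is at most $1+\varepsilon\ell_V$. Therefore
$$
\ell\le\ell_V+\Gamma\varepsilon^{-(m-j)-1}(7+\varepsilon\ell_V)\le C\Gamma\varepsilon^{-m-1}(1+\delta\ell),
$$
where $C\ge1$ depends only on $m$, and in particular not on $\delta$.

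Take $\delta=\varepsilon^{m+1}/(2C\Gamma)$. Every phase then has $\ell\le2C\Gamma\varepsilon^{-m-1}$, and there are $\lesssim\log(4/\delta)\lesssim\Lambda$ phases. This proves (6) and completes the induction. ∎

### 2.3 Look-ahead linesearch in the plane

In the plane, the second half-space of Lemma 2.2 makes each iterate a sharp corner of the convex hull of itself and its successors. The mean-width argument of Manselli and Pucci [12] then applies.

**Theorem 2.4 (Planar look-ahead bound).** *If $n=2$ and $0<c<1$, every run of (LA) satisfies $\mathcal L\le8D/c$.*

*Proof.* A zero step occurs only at a minimizer, after which the run is constant. So consider $x_0,\dots,x_N$ with nonzero steps. For $w$ on the unit circle, define
$$
m_k(w)=\min_{k\le l\le N}\langle w,x_l\rangle,\qquad
\mathcal N_k=\{w:m_k(w)=\langle w,x_k\rangle\}.
$$
Note that $m_{k+1}\ge m_k$. We show by backward induction that $\mathcal N_k$ contains an arc of length $\pi/4$ and that, for $k<N$,
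$$
\int(m_{k+1}-m_k)\,dw\ge c\|s_k\|\tan(\pi/8). \tag{12}
$$
The set $\mathcal N_N$ is the whole circle. Suppose $\mathcal N_{k+1}$ contains such an arc. It is then the intersection of the circle with a convex cone having nonempty interior, so it is connected. Let $u=s_k/\|s_k\|$.

First suppose that all of $\mathcal N_{k+1}$ is within angle $\pi/4$ of $u$. Then $\mathcal N_{k+1}\subset\mathcal N_k$, and $m_{k+1}-m_k\ge\|s_k\|/\sqrt2$ on $\mathcal N_{k+1}$. Both claims follow.

Otherwise, connectedness and Lemma 2.2(iii) provide $u'\in\mathcal N_{k+1}$ at an angle $\theta\in[\pi/4,\pi/2]$ from $u$. In particular, $\langle u',x_l-x_k\rangle\ge0$ for $k<l\le N$. The arc from $u'$ to $u$ consists of the vectors
$$
w_\psi=\frac{\sin\psi}{\sin\theta}\,u+\frac{\sin(\theta-\psi)}{\sin\theta}\,u',\qquad0\le\psi\le\theta .
$$
By (2), $\langle w_\psi,x_l-x_k\rangle\ge c\|s_k\|\sin\psi/\sin\theta$ for $k<l\le N$. Hence this arc lies in $\mathcal N_k$, and it contributes at least $c\|s_k\|\tan(\theta/2)$ to the integral in (12).

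Finally, $\int(m_N-m_0)\,dw$ is half the integral of the width of $\{x_0,\dots,x_N\}$ over all directions, so it is at most $\pi D$. Sum (12) and use $\pi/\tan(\pi/8)<8$. ∎

## 3. Lower Bounds on the Path Length

### 3.1 Preliminaries

Both lower bounds use a sequence that jumps between opposite sides of a slowly shrinking sphere. It visits many separate spots before the radius has to decrease.

**Lemma 3.1 (Antipodal sweep).** *For $n\ge1$ there is $\kappa_n>0$ with the following property. For every $0<\gamma\le1/3$ there are points $t_0,\dots,t_N\in\mathbb R^n$, with $N\ge\kappa_n\gamma^{-(n+1)/2}$, such that*
$$
\|t_k\|\le\tfrac32,\qquad\|t_{k+1}-t_k\|\ge1,\qquad
\langle t_{k+1}-t_k,t_l-t_k\rangle\ge\gamma\quad(l>k). \tag{13}
$$

*Proof.* Let $\eta=\sqrt{3\gamma}\le1$ and $Z=\eta\mathbb Z^{n-1}\cap[0,1/(4\sqrt n)]^{n-1}$, a single point if $n=1$. This grid has at least $(4\eta\sqrt n)^{1-n}$ points, all of norm at most $1/4$. List them in snake order, so that consecutive points are at distance $\eta$.

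For each $\varrho\in\{2,2-\eta^2,2-2\eta^2,\dots\}\cap[1,2]$, form the layer of points $\big(z,\sqrt{\varrho-\|z\|^2}\big)$, $z\in Z$. There are at least $\max\{2,\eta^{-2}\}$ layers. Traverse them in order of decreasing $\varrho$, reversing the snake at each change of layer. This gives points $p_0,\dots,p_N$ with $N\ge\kappa_n\gamma^{-(n+1)/2}$.

The last coordinate is always at least $\sqrt{15}/4$. It changes by at most $\eta/\sqrt{15}$ in a step within a layer. At a change of layer it changes by at most $\eta^2$, and $z$ stays fixed. Thus $\|p_{k+1}-p_k\|^2\le\frac{16}{15}\eta^2$.

Put $t_k=(-1)^kp_k$. The $p_k$ have nonnegative coordinates and norms in $[1,\sqrt2]$, which gives the first two inequalities in (13). If $l-k$ is odd, the inner product in (13) equals $\langle p_k+p_{k+1},p_k+p_l\rangle\ge1$. If $l-k$ is even, it equals
$$
\|p_k\|^2-\|p_l\|^2+\tfrac12\|p_k-p_l\|^2+\tfrac12\|p_{k+1}-p_l\|^2-\tfrac12\|p_{k+1}-p_k\|^2 .
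$$
If $p_k$ and $p_l$ lie in different layers, then $\|p_k\|^2-\|p_l\|^2\ge\eta^2$. Otherwise $p_k,p_{k+1},p_l$ are distinct points of one layer, at mutual distances at least $\eta$. In both cases the expression is at least $\eta^2-\frac8{15}\eta^2\ge\gamma$. ∎

### 3.2 Smooth minimization with the Armijo test

**Theorem 3.2 (Sharpness of the exponent).** *Let $n\ge1$ and $0<c\le1/54$. There are a convex $f$ with Lipschitz gradient and an initial point such that, with $h=0$, gradient descent with the largest stepsize accepted by (A) satisfies*
$$
\mathcal L\ge\kappa_n'\,c^{-(n+1)/2}D,
$$
*where $\kappa_n'>0$ depends only on $n$. The same holds for backtracking from the trial stepsize $1$ with any prescribed reduction factor.*

*Proof.* Take the points of Lemma 3.1 with $\gamma=18c$, and put $s_k=t_{k+1}-t_k$. Choose $Q>10/c$ and let $\lambda_k=Q^k$. Define
$$
f_k=c\sum_{i=k}^{N-1}\frac{\|s_i\|^2}{\lambda_i},\qquad
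g_k(x)=f_k-\frac{\langle s_k,x-t_k\rangle}{\lambda_k}\quad(k<N),\qquad f_N=0,\quad g_N=0 .
$$
Since $1\le\|s_i\|\le3$, we have $c/\lambda_k\le f_k<18c/\lambda_k$ for $k<N$. For $l>k$, (13) gives $g_k(t_l)<0\le f_l$. For $l<k$, we have $g_k(t_l)\le10/\lambda_k<c/\lambda_l\le f_l$. Hence $\max_kg_k$ coincides with $g_l$ near $t_l$.

Convolve this maximum with a smooth even probability density of sufficiently small support, and add $\operatorname{dist}(x,2\mathbb B)^2$. The resulting function $f$ is convex and nonnegative, has Lipschitz gradient, and still equals $g_l$ near $t_l$. As $f(t_0)<1$, its initial sublevel set lies in $3\mathbb B$, so $D\le6$.

We have $t_{k+1}=t_k-\lambda_k\nabla f(t_k)$, and (A) holds with equality. The convex function
$$
\lambda\mapsto f\big(t_k-\lambda\nabla f(t_k)\big)-f(t_k)+c\lambda\|\nabla f(t_k)\|^2
$$
vanishes at $0$ and $\lambda_k$ and has negative slope at $0$. The accepted stepsizes are therefore exactly $(0,\lambda_k]$. The run reaches the minimizer $t_N$ after travelling a distance of at least $N$.

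For backtracking, choose $1/Q$ to be an integer power of the reduction factor and replace $f$ by $Q^Nf$. The first accepted trial at $t_k$ is then $Q^{k-N}$, and the iterates are unchanged. ∎

### 3.3 Composite minimization with the look-ahead test

The preceding run does not pass (LA), because $f$ rises beyond the end of each jump. We now move the forces that cause the jumps into $h$, at the cost of one extra coordinate. As in [5], the trajectory is prescribed first and the objective is built around it.

**Lemma 3.3 (Realization in one extra dimension).** *Let $(t_k)$ be a finite or infinite sequence in $\mathbb R^{n-1}$ satisfying (13), with $\gamma$ replaced by numbers $\gamma_k\in(0,1]$. Let $0\le c\le\inf_k\gamma_k/40$. Then there are a convex $f$ with $1$-Lipschitz gradient, a finite convex $h$ on $\mathbb R^n$, and a run of (LA) whose first $n-1$ coordinates visit $t_0,t_1,\dots$ in order. All its stepsizes are at least $1$, and $D\le6$.*

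*Proof.* **Parameters.** Write points as $(t,y)\in\mathbb R^{n-1}\times\mathbb R$, and put $\sigma_k=(-1)^k$ and $\Delta_k=t_{k+1}-t_k$. Choose integer powers of two with
$$
\beta_0=\tfrac12,\qquad\eta_k\le\gamma_k\beta_k/72,\qquad\beta_{k+1}=\eta_k/8 .
$$
Starting from $\mu_{-1}=1/4$, define
$$
\mu_k=\eta_k^2\mu_{k-1},\quad \zeta_k=\frac{2\mu_k}{\eta_k},\quad H_k=\beta_k+\eta_k,\quad
\nu_k=\frac{\mu_k\big(\|\Delta_k\|^2-\gamma_k/2\big)}{H_k},\quad M_k=\nu_k+\mu_kH_k .
$$
Since $1\le\|\Delta_k\|\le3$ and $H_k\le1$, these choices give
$$
\frac{\mu_k}2\le\nu_k\le\frac{9\mu_k}{\beta_k},\qquad
\max\{M_k,10\mu_k\}\le\zeta_k\le\frac{\eta_k}2,\qquad
\zeta_{k+1}\le\frac{\gamma_k\mu_k}{100}. \tag{14}
$$
Set
$$
a_k=(t_k,\sigma_k\eta_k),\qquad b_k=(t_{k+1},-\sigma_k\beta_k),\qquad I_0=\{a_0\},\qquad I_{k+1}=[b_k,a_{k+1}].
$$
The run will jump from $a_k$ to $b_k$ and then follow the vertical segment $I_{k+1}$. If the sequence ends at $t_N$, put $\gamma_N=1$ and $M_N=0$, and omit everything else involving $t_{N+1}$.

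**The smooth term.** Let $f(t,y)=\varphi(y)$, where $\varphi(0)=\varphi'(0)=0$ and, with $\beta_{-1}=1$,
$$
\varphi'(y)=\sigma_kM_k\qquad\text{for }\eta_k\le\sigma_ky\le3\beta_{k-1}.
$$
Interpolate $\varphi'$ linearly in the gaps and extend it by constants outside. By (14), the $M_k$ decrease. The gap on the inner side of $\sigma_k\eta_k$ has length at least $\eta_k/2\ge M_k$. Thus $\varphi'$ is nondecreasing and $1$-Lipschitz, and $f\ge0$.

**The nonsmooth term.** Define the affine functions
$$
\begin{aligned}
m_k(t,y)&=\zeta_k\sigma_ky-\mu_k,\\
g_k(t,y)&=m_{k+1}(b_k)+\tfrac12\gamma_k\mu_k-\mu_k\langle\Delta_k,t-t_k\rangle-\nu_k(\sigma_ky-\eta_k).
\end{aligned}
$$
The definition of $\nu_k$ gives $g_k(b_k)=m_{k+1}(b_k)\le\zeta_{k+1}$. Let $h(x)$ be the supremum of $0$, $\|x\|-2$, and all $m_k(x)$ and $g_k(x)$. The coefficients are uniformly bounded, so $h$ is finite and convex.

We claim that $h=m_l$ on $I_l$. On this segment, $m_l\ge\mu_l>0$ and $\|x\|<2$. For the other affine pieces, (13) and (14) give the following bounds on $I_l$.

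- If $k>l$, then $m_k\le\zeta_k$ and $g_k\le10\mu_k+\nu_k\le2\zeta_k$. Both are at most $\mu_l$.
- If $k=l$, then $g_k\le\zeta_{k+1}+\gamma_k\mu_k/2\le\mu_l$.
- If $k=l-1$, then $m_k<0$. The functions $g_k$ and $m_l$ agree at $b_k$. From there they decrease along $I_l$ at the rates $\nu_k$ and $\zeta_l$, and $\nu_k\ge\zeta_l$.
- If $k\le l-2$, then $|y|\le\eta_k/8$. Hence $m_k<0$ and
$$
g_k\le\zeta_{k+1}-\tfrac12\gamma_k\mu_k+2\nu_k\eta_k\le\gamma_k\mu_k\big(\tfrac1{100}-\tfrac12+\tfrac14\big)<0 .
$$

This proves the claim. Consequently $\nabla m_k\in\partial h(x)$ for $x\in I_k$, and $\nabla g_k\in\partial h(b_k)$. Also $F(a_0)\le1$ and $F(x)\ge\|x\|-2$, so $D\le6$ for $x_0=a_0$.

**The jumps.** Let $s=b_k-a_k=(\Delta_k,-\sigma_kH_k)$. We have $\nabla f(a_k)+\nabla g_k=-\mu_ks$, so the stepsize $1/\mu_k\ge1$ takes $a_k$ to $b_k$. Between the heights of $b_k$ and $b_k+s$, the derivative $\varphi'$ equals $-\sigma_kM_{k+1}$. The left side of (LA) is therefore
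$$
(M_k+M_{k+1})H_k\le\mu_k\big(\|s\|^2-\gamma_k/2\big)+\zeta_{k+1}\le\mu_k\big(\|s\|^2-\gamma_k/4\big).
$$
Since $c\|s\|^2\le10c\le\gamma_k/4$, the jump passes (LA).

**The vertical steps.** Traverse $I_k$ by repeatedly halving $|y|$. The move from $|y|=2r$ to $|y|=r\ge\eta_k$ is a step (1) with $\lambda=r/(M_k+\zeta_k)\ge1$. Its look-ahead point has $y=0$, where $f$ is minimal. The left side of (LA) is thus at most $M_kr$. The right side is $(1-c)(M_k+\zeta_k)r\ge M_kr$, so this step also passes. ∎

**Theorem 3.4 (Look-ahead lower bound).** *Let $n\ge2$ and $0<c\le1/120$. There are a composite problem in $\mathbb R^n$ with $1$-Lipschitz $\nabla f$ and a run of (LA), with stepsizes at least $1$, such that*
$$
\mathcal L\ge\kappa_n''\,c^{-n/2}D,
$$
*where $\kappa_n''>0$ depends only on $n$.*

*Proof.* Apply Lemma 3.1 in $\mathbb R^{n-1}$ with $\gamma=40c$, and then Lemma 3.3. The run has at least $\kappa_{n-1}(40c)^{-n/2}$ steps of length at least $1$, and $D\le6$. ∎

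**Corollary 3.5 (Failure at $\rho=2$).** *There is a planar composite problem, with $1$-Lipschitz $\nabla f$ and bounded sublevel sets, on which a run of (LA) with $c=0$ and stepsizes at least $1$ does not converge.*

*Proof.* The numbers $t_k=(-1)^k(1+2^{-k-1})$ satisfy (13) with $\gamma_k=2^{-k-1}$. The run given by Lemma 3.3 accumulates at both $(1,0)$ and $(-1,0)$. ∎

**Remark 3.6 (Choice among accepted stepsizes).** The upper bounds hold for every choice of accepted stepsizes, and Theorem 3.2 uses the two standard choices. The stepsizes in Theorem 3.4 and Corollary 3.5 pass (LA), so backtracking returns them for suitable iteration-dependent initial trials. We do not claim that they are the largest accepted ones.

## 4. Conclusion and Future Directions

A small linesearch margin has a cost that the decrease guarantee does not show. Under the Armijo test, the worst-case path length grows with the exact exponent $(n+1)/2$. Looking ahead lowers the planar exponent from $3/2$ to $1$, but on composite problems the exponent still grows linearly with the dimension. The restriction $\rho<2$ in [14] cannot be relaxed to $\rho\le2$ if all runs are to converge.

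Two questions remain. The first is whether the logarithmic factor in Theorem 2.3 can be removed. The second is whether the look-ahead exponent equals $n/2$ for every $n\ge3$, which would mean that looking one step ahead saves exactly one dimension.
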